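# On Shared Constraints Which Preserve the Solvability of Systems of Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of one upper and one lower quasivariational inclusion, with opposite utility mappings, on compact convex sets. We ask when solvability under all constant convex constraints implies solvability under a given moving constraint. For a shared constraint defined by a continuous convex function satisfying a Slater condition, we give an exact answer. The implication holds for all continuous compact-valued utility mappings if and only if any two intersecting values of each constraint mapping have a convex union. No convexity is imposed on the utility mapping. The implication holds for one separable inequality and can fail for two linear inequalities. For two inclusions of the same type it can fail even for one linear inequality.

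2020 Mathematics Subject Classification: 49J53, 49J35, 91A10, 52A30.

*Keywords:* Upper and lower quasivariational inclusions, shared constraints, saddle points, upper $C$-quasiconvex multivalued mappings, convex unions.

## 1. Introduction

Let $X,Y,Z$ be real Hausdorff locally convex spaces. Let $D\subset X$, $K\subset Z$ be nonempty compact convex sets and let $C\subset Y$ be a closed convex cone. Consider multivalued mappings
$$S:K\to2^D,\qquad T:D\to2^K,\qquad F:D\times K\to2^Y$$
with nonempty values. Lin and Tan [1] introduced four systems of quasivariational inclusions for two utility mappings $F_1,F_2$. We study them for the opposite mappings
$$F_1(y,x,x')=F(x',y),\qquad F_2(x,y,y')=-F(x,y').$$
Each system then asks for $(\bar x,\bar y)$ with $\bar x\in S(\bar y)$ and $\bar y\in T(\bar x)$ such that the following inclusions hold for all $x\in S(\bar y)$ and $y\in T(\bar x)$.

**System (A).** $\quad F(x,\bar y)\subset F(\bar x,\bar y)+C,\qquad F(\bar x,y)\subset F(\bar x,\bar y)-C.$

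**System (B).** $\quad F(x,\bar y)\subset F(\bar x,\bar y)+C,\qquad F(\bar x,\bar y)\subset F(\bar x,y)+C.$

**System (C).** $\quad F(\bar x,\bar y)\subset F(x,\bar y)-C,\qquad F(\bar x,y)\subset F(\bar x,\bar y)-C.$

**System (D).** $\quad F(\bar x,\bar y)\subset F(x,\bar y)-C,\qquad F(\bar x,\bar y)\subset F(\bar x,y)+C.$

We call (B) and (C) *mixed*, since they combine an upper inclusion for one of $F_1,F_2$ with a lower inclusion for the other. For a real function $F$ and $C=\mathbb R_+$, all four systems ask for a saddle point with respect to $S$ and $T$.

The existence theorems of [1], like those of Tan [2] and of Hai and Khanh [3], rest on generalized convexity of the utility mappings. The same is true in the scalar case for Debreu's theorem [4], and for the results on shared constraints of Rosen [5], Bueno, Calderón and Cotrina [6], and Jordan and Kamgarpour [7]. Another known route is to assume a potential [8].

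The hypotheses of [1] make a system solvable on every pair of closed convex subsets of $D$ and $K$. Many mappings that are not quasiconvex have this property too. This suggests the following question, which we have not found in the literature.

> Which moving constraints preserve solvability, if all we know about $F$, apart from continuity, is that the system is solvable under every constant convex constraint?

The closest results known to us concern matrices. Shapley [9] showed that a matrix has a saddle point if all its $2\times2$ submatrices have one. If the entries of such a matrix are distinct, its improvement graph is a unique sink orientation of a two-dimensional grid. Such orientations are acyclic (see [10, 11]), so a constrained saddle point exists whichever entries are forbidden, as long as one remains. That argument uses all submatrices. In our question only convex subsets are tested, improvement cycles can occur, and the answer depends on the geometry of the constraint.

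The purpose of this paper is to answer the question for the mixed systems and jointly convex shared constraints satisfying a Slater condition. Theorem 3.3 shows that solvability is preserved exactly when any two intersecting values of $S$, and any two intersecting values of $T$, have a convex union. If each variable has a value that is always feasible, this says that $S$ and $T$ are upper $\{0\}$-quasiconvex. Thus the quasiconvexity which [1] requires of the utility mapping is now required of the constraint mappings, and it is necessary there. Example 3.6 shows that the theorem does not extend to Systems (A) and (D).

Convex unions of sublevel sets were studied for other purposes by Flores-Bazán, García and Hadjisavvas [12]. Connectedness arguments for level sets are classical in minimax theory; see [13]. Our proof arranges components of level sets in a finite tree and orients its edges using the solutions of problems with constant constraints.

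## 2. Preliminaries and Definitions

We first recall the notions used in [1].

**Definition 2.1.** *Let $G$ be a multivalued mapping from a convex set to $Y$.*

(i) *$G$ is upper $C$-continuous if, for every $\bar p$ and every neighborhood $V$ of $0$, we have $G(p)\subset G(\bar p)+V+C$ for all $p$ near $\bar p$. It is lower $C$-continuous if the same holds with the inclusion $G(\bar p)\subset G(p)+V-C$.*

(ii) *$G$ is upper $C$-quasiconvex if, whenever $p\in[p_1,p_2]$, at least one of $G(p_1),G(p_2)$ lies in $G(p)+C$.*

**Definition 2.2.**

(i) *$F$ is regular for* (B) *if it is upper $C$-continuous and lower $(-C)$-continuous and all sets $F(p)+C$ are closed. It is regular for* (C) *if these conditions hold with $-C$ in place of $C$.*

(ii) *A system is hereditarily solvable if it has a solution for the constant constraints $S\equiv D'$, $T\equiv K'$, whenever $D'\subset D$ and $K'\subset K$ are nonempty, closed and convex.*

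(iii) *A continuous function $u:D\times K\to\mathbb R$ is hereditary if it has a saddle point on every such product $D'\times K'$, where $x$ minimizes and $y$ maximizes.*

A continuous mapping with compact values is regular for both mixed systems.

From now on, unless stated otherwise, the constraint is *shared*:
$$Q=\{(x,y)\in D\times K:\gamma(x,y)\le0\},$$
$$S(y)=\{x:(x,y)\in Q\},\qquad T(x)=\{y:(x,y)\in Q\}.$$
Here $\gamma:D\times K\to\mathbb R$ is continuous and convex, and satisfies the Slater condition
$$\min_K\gamma(x,\cdot)<0\ \text{ for all }x\in D,\qquad \min_D\gamma(\cdot,y)<0\ \text{ for all }y\in K. \tag{1}$$
By convexity, the points $y$ with $\gamma(x,y)<0$ are dense in $T(x)$, and likewise for $S$. Hence $S$ and $T$ are continuous with nonempty compact convex values. For continuous $u$, Berge's theorem shows that
$$\varphi(x)=\max_{y\in T(x)}u(x,y),\qquad \psi(y)=\min_{x\in S(y)}u(x,y)$$
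are continuous. The set of saddle points of $u$ with respect to $S,T$ is therefore the compact set
$$\Sigma(u)=\{(x,y)\in Q:\varphi(x)\le\psi(y)\}.$$

**Definition 2.3.** *The constraint has the union property if $S(y)\cup S(y')$ is convex whenever $S(y)\cap S(y')\ne\emptyset$, and $T(x)\cup T(x')$ is convex whenever $T(x)\cap T(x')\neq\emptyset$.*

We need two classical theorems.

**Theorem 2.4** (Tietze–Nakajima; see [14]). *A closed connected set $E\subset\mathbb R^n$ is convex if each of its points is the center of a ball whose intersection with $E$ is convex.*

**Theorem 2.5** (Nerve theorem; [15, Corollary 4G.3]). *If every nonempty finite intersection of members of an open cover of a paracompact space is contractible, then the space is homotopy equivalent to the nerve of the cover.*

Write $E\preceq E'$ for $E'\subset E+C$ when dealing with (B), and for $E\subset E'-C$ when dealing with (C). Both mixed systems then read
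$$F(\bar x,y)\preceq F(\bar x,\bar y)\preceq F(x,\bar y). \tag{2}$$

**Proposition 2.6.** *If $F$ is regular for the mixed system under consideration, there is a family $\mathcal F$ of continuous real functions on $D\times K$ such that $F(p)\preceq F(q)$ if and only if $u(p)\le u(q)$ for all $u\in\mathcal F$.*

*Proof.* For (B), take all functions
$$u(p)=\inf\{\|z-w\|:w\in F(p)+C\},$$
where $z\in Y$ and $\|\cdot\|$ is a continuous seminorm. The two continuity assumptions make $u$ continuous. If $F(q)\subset F(p)+C$, then $u(p)\le u(q)$. Otherwise choose $z\in F(q)$ outside the closed set $F(p)+C$. For a suitable seminorm, $u(p)>0=u(q)$.

For (C), use the functions $-\inf\{\|z-w\|:w\in F(p)-C\}$ in the same way. ∎

Put
$${\downarrow}x=\{x'\in D:T(x)\subset T(x')\}=\bigcap_{y\in T(x)}S(y),$$
and define ${\downarrow}y\subset K$ symmetrically. These sets are compact and convex, and contain $x$ and $y$, respectively. A subset of $D$ or $K$ is *lower* if it contains ${\downarrow}e$ together with each of its points $e$. If $(x,y)\in Q$, $x'\in{\downarrow}x$ and $y'\in{\downarrow}y$, then $y\in T(x')$, so $x'\in S(y)\subset S(y')$. Thus
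$${\downarrow}x\times{\downarrow}y\subset Q\quad\text{for all }(x,y)\in Q. \tag{3}$$

**Proposition 2.7.**

1) *The relations $x'\in{\downarrow}x$ and $y'\in{\downarrow}y$ have closed graphs.*

2) *If the constraint has the union property, then every connected lower subset of $D$ or $K$ is convex.*

*Proof.* We treat $D$; the proof for $K$ is the same.

1) Let $x_\nu\to x$ and $x'_\nu\to x'$ be nets with $T(x_\nu)\subset T(x'_\nu)$. If $\gamma(x,y)<0$, then eventually $y\in T(x_\nu)\subset T(x_\nu')$, so $y\in T(x')$. Such points $y$ are dense in $T(x)$.

2) Let $L$ be connected and lower, and suppose that $z\in[x',x'']\setminus L$ with $x',x''\in L$. For $w\in L$ we have $z\notin{\downarrow}w$, so $\gamma(z,y)>0$ for some $y\in T(w)$. Moving $y$ slightly, we obtain
$$\gamma(w,y)<0<\gamma(z,y).$$
Hence $L$ is covered by open sets $\{\gamma(\cdot,y)<0\}$ for which $z\notin S(y)$. By connectedness there are values $S_1,\dots,S_r$ of $S$, none containing $z$, with
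$$x'\in S_1,\qquad x''\in S_r,\qquad S_i\cap S_{i+1}\ne\emptyset.$$
Choose a finite-dimensional affine subspace $H$ containing $x',x''$ and a point of each $S_i\cap S_{i+1}$. The set $E=H\cap\bigcup_iS_i$ is closed and connected.

A small ball about a point $e\in E$ meets only those $S_i$ which contain $e$. Any two of these have a convex union, so the union of all of them is convex. By Theorem 2.4, $E$ is convex. Then $z\in E$, a contradiction. ∎

## 3. Main Results

We begin with real functions.

**Proposition 3.1.** *If the constraint has the union property, then $\Sigma(u)\ne\emptyset$ for every hereditary function $u$.*

*Proof.* Suppose that $\Sigma(u)=\emptyset$. Define the bounded functions
$$f(x)=\min_{{\downarrow}x}\varphi,\qquad g(y)=\max_{{\downarrow}y}\psi .$$
By Proposition 2.7(1) and compactness, $f$ is lower semicontinuous and $g$ is upper semicontinuous. If $f(x)\le g(y)$ for some $(x,y)\in Q$, then by (3) the points attaining these extrema form an element of $\Sigma(u)$. Hence $f(x)-g(y)$ has a positive minimum on $Q$. Multiplying $u$ by a positive constant, we may assume that
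$$f(x)-g(y)>3\quad\text{on }Q. \tag{4}$$

The sets $\{f>t\}$ and $\{g<t\}$ are open and lower. Their components are open, since $D$ and $K$ are locally connected. The components are also lower, since ${\downarrow}x$ and ${\downarrow}y$ are connected. By Proposition 2.7(2), they are convex.

*Step 1. A finite cover of $Q$.* By (4), each $(x,y)\in Q$ satisfies $f(x)>k+1$ and $g(y)<k-1$ for some integer $k$. The product of the corresponding components is a neighborhood of $(x,y)$. Choose points $(x_i,y_i)$, $i=1,\dots,r$, whose neighborhoods cover $Q$.

For each integer $k$, let $D_k$ be the union of those components of $\{f>k+1\}$ which contain some $x_i$. Let $K_k$ be the union of those components of $\{g<k-1\}$ which contain some $y_i$. Then
$$D_{k+1}\subset D_k,\qquad K_k\subset K_{k+1},\qquad Q\subset\bigcup_kD_k\times K_k. \tag{5}$$
Only finitely many products $D_k\times K_k$ are nonempty.

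A *vertex of level $k$* is a triple $v=(k,U,V)$, where $U$ is a component of $D_k$, $V$ is a component of $K_k$, and
$$R_v=Q\cap(U\times V)\ne\emptyset .$$
Join two vertices $v,w$ if their levels differ by one and $R_v\cap R_w\ne\emptyset$. This defines a finite graph $\mathcal G$.

*Step 2. The graph $\mathcal G$ is a tree.* Choose a point in each $R_v$, and a point in $R_v\cap R_w$ for each edge $vw$. Let $Q'\subset Q$ be the convex hull of these points. Writing $k_v$ for the level of $v$, put
$$\Omega_v=(R_v\cap Q')\times(k_v-1,k_v+1),\qquad \Omega=\bigcup_v\Omega_v .$$
The sets $\Omega_v$ are convex and open in $Q'\times\mathbb R$. Two distinct ones meet exactly when their vertices are joined, and no three have a common point. Their nerve is therefore $\mathcal G$.

For $p\in Q'$, the integers $k$ with $p\in D_k\times K_k$ form a nonempty set of consecutive integers, by (5). Hence the fiber of $\Omega$ over $p$ is an interval. Let $(\lambda_v)$ be a partition of unity on $Q'$ subordinate to the sets $R_v\cap Q'$. Linear motion in the fibers deforms $\Omega$ onto the graph of $\sum_v k_v\lambda_v$, which is homeomorphic to $Q'$. Thus $\Omega$ is contractible, and so is $\mathcal G$ by Theorem 2.5.

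*Step 3. Each vertex points to a neighbor.* Fix $v=(k,U,V)$, and let $P_v\subset D$ and $P'_v\subset K$ be the projections of $R_v$. They are convex, so $u$ has a saddle point on the product of their closures. Let $s$ be its value.

Suppose that $s\le k$. By continuity and compactness, there is $x_v\in P_v$ such that
$$u(x_v,y)<k+\tfrac12\quad\text{for all }y\in P'_v. \tag{6}$$
Choose $y$ with $(x_v,y)\in R_v$. Since $\varphi(x_v)\ge f(x_v)>k+1$, the set $T(x_v)$ is not contained in $P_v'$. As $T(x_v)\cap V\subset P'_v$, it is not contained in $V$ either. It is connected and meets the component $V$ of $K_k$, so it contains a point $y'\notin K_k$.

By (5), $(x_v,y')\in D_j\times K_j$ for some $j$, and necessarily $j>k$. Hence $x_v\in D_{k+1}$. Also $y\in K_{k+1}$, so $(x_v,y)\in R_w$ for a vertex $w$ of level $k+1$. We let $v$ point to this neighbor $w$. Note that $x_v\in P_w$.

Suppose that $s>k$. Then there is $y_v\in P'_v$ such that
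$$u(x,y_v)>k-\tfrac12\quad\text{for all }x\in P_v. \tag{7}$$
Now $\psi(y_v)\le g(y_v)<k-1$. The symmetric argument gives a point of $S(y_v)$ outside $D_k$, and then $y_v\in K_{k-1}$. We obtain a neighbor $w$ of level $k-1$ with $y_v\in P'_w$, and we let $v$ point to $w$.

*Step 4. A contradiction.* A finite tree has fewer edges than vertices, so two vertices point to each other. Call them $v$ and $w$, with levels $k$ and $k+1$. Then $x_v\in P_w$ and $y_w\in P'_v$. Applying (6) to $v$ and (7) to $w$ gives
$$k+\tfrac12<u(x_v,y_w)<k+\tfrac12,$$
which is impossible. ∎

**Proposition 3.2.** *If the constraint does not have the union property, then there is a hereditary function $u$ with $\Sigma(u)=\emptyset$.*

*Proof.* We may interchange the two variables and change the sign of $u$. So we assume that $T(x_1)$ and $T(x_2)$ meet and have a nonconvex union.

*Step 1. Seven points.* Choose an affine plane $H$ containing a common point of the two sets and two points which show that their union is not convex. The set $E=H\cap(T(x_1)\cup T(x_2))$ is closed, connected and not convex. By Theorem 2.4, there is $y_0\in E$ such that no ball about $y_0$ meets $E$ in a convex set. Necessarily $y_0\in T(x_1)\cap T(x_2)$.

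By (1), choose $x_0$ with $\gamma(x_0,y_0)<0$. Close to $y_0$ we find points
$$y_1\in T(x_1),\qquad y_2\in T(x_2),\qquad y_3=\lambda y_1+(1-\lambda)y_2\notin T(x_1)\cup T(x_2),$$
with $0<\lambda<1$ and $\gamma(x_0,y_j)<0$ for all $j$. Convexity gives $y_2\notin T(x_1)$ and $y_1\notin T(x_2)$.

Move $x_1$ and $x_2$ slightly towards $x_0$. Then $\gamma(x_i,y_j)>0$ at the starred positions of the following matrix, and $\gamma(x_i,y_j)<0$ at all other positions:
$$(a_{ij})=\frac1{10}\begin{pmatrix}3&8&4&7\\2&0&5^*&6^*\\1&0^*&5&6^*\end{pmatrix},\qquad 0\le i\le2,\quad 0\le j\le3.$$
These sign patterns show that the points $x_i$ are distinct, and so are the points $y_j$. The matrix has two properties.

(a) *A submatrix has a saddle point if it contains column $3$ whenever it contains columns $1$ and $2$.* Indeed, if column $3$ is present, then either row $0$ is the only row or an entry $6/10$ is a saddle point. On columns $0,1$ the rows decrease entrywise. On columns $0,2$ the second column dominates the first.

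(b) *At each unstarred position, the largest unstarred entry of the row exceeds the smallest unstarred entry of the column.* Indeed, up to the factor $1/10$, the row maxima are $8,2,5$ and the column minima are $1,0,4,7$.

*Step 2. Extension of the matrix.* Choose pairwise disjoint open neighborhoods $U_i$ of $x_i$ in $D$, and $V_j$ of $y_j$ in $K$, so that $\gamma$ has constant strict sign on each $U_i\times V_j$. Choose continuous functions $\alpha_i,\beta_j$ with values in $[0,1]$ and closed supports in $U_i,V_j$, such that $\alpha_i(x_i)=\beta_j(y_j)=1$.

We first take $\beta_3=1$ near $y_3$. We then take the supports of $\beta_1,\beta_2$ so small that
$$\beta_3=1\quad\text{on}\quad\lambda\operatorname{supp}\beta_1+(1-\lambda)\operatorname{supp}\beta_2. \tag{8}$$
Define the continuous function
$$u_0(x,y)=\max_j\min\Big\{\beta_j(y),\ \min_i\max\{a_{ij},1-\alpha_i(x)\}\Big\}\in[0,1].$$

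We claim that $u_0$ is hereditary. Fix closed convex sets $D',K'$ and let $t=\min_{D'}\max_{K'}u_0$. We need $y\in K'$ with $u_0(\cdot,y)\ge t$ on $D'$. This is clear if $t=0$. For $t>0$, put
$$I=\{i:1-\alpha_i<t\text{ somewhere on }D'\},$$
$$J=\{j:\beta_j\ge t\text{ somewhere on }K'\}.$$
Then $J\ne\emptyset$. By (8) and convexity of $K'$, we have $3\in J$ whenever $1,2\in J$.

Given $i\in I$, choose $x\in D'$ with $1-\alpha_i(x)<t$. Since $\max_{K'}u_0(x,\cdot)\ge t$, some $j\in J$ has $a_{ij}\ge t$. By (a), a single $j\in J$ works for all $i\in I$; this is trivial if $I$ is empty. Any $y\in K'$ with $\beta_j(y)\ge t$ then satisfies $u_0(\cdot,y)\ge t$ on $D'$. The claim follows.

*Step 3. A penalty away from the seven points.* On the disjoint union $D\sqcup K$, put $\Gamma(x)=T(x)$ and $\Gamma(y)=S(y)$. A *step* leads from $e$ to a point of $\Gamma(e)$.

By (1), finitely many open sets $\{\gamma(\cdot,y)<0\}$ cover the connected set $D$. Any two points of one such set are joined by two steps. Hence there is $N$ such that $x_0$ can be reached from every point of $D\sqcup K$ in at most $N$ steps.

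Let $W$ be the union of all $U_i$ and $V_j$. Choose a continuous function $\chi:D\sqcup K\to[0,N+1]$ which vanishes on all the supports of the $\alpha_i,\beta_j$ and equals $N+1$ outside $W$. Put
$$m_0=\chi,\qquad m_{l+1}(e)=\min_{\Gamma(e)}m_l,\qquad \rho=\min_{0\le l\le N}(l+m_l).$$
By Berge's theorem $\rho$ is continuous. It vanishes on the supports, and $0\le\rho\le N$. For $e\notin W$, the last minimum is attained at some $l\ge1$. Therefore
$$\rho(e)\ge1+\min_{\Gamma(e)}\rho\quad\text{for }e\notin W. \tag{9}$$
The formula for $u_0$ also gives, for all $x'\in D$ and $y'\in K$,
$$\begin{aligned}\rho(x)>0&\ \Longrightarrow\ u_0(x,y)=\max_j\beta_j(y)\ge u_0(x',y),\\ \rho(y)>0&\ \Longrightarrow\ u_0(x,y)=0\le u_0(x,y').\end{aligned} \tag{10}$$
Define
$$u(x,y)=u_0(x,y)+\rho(x)-\rho(y).$$

This function is hereditary. If $\rho>0$ throughout $D'$ or throughout $K'$, then by (10) the restriction of $u$ to $D'\times K'$ is a function of $x$ plus a function of $y$, so it has a saddle point. Otherwise, (10) allows us to choose optimal strategies for $u_0$ in $D'$ and $K'$ at which $\rho$ vanishes. They form a saddle point of $u$.

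*Step 4. The set $\Sigma(u)$ is empty.* Suppose that $(x,y)\in\Sigma(u)$.

If $\rho(x)>0$, then (10) shows that $x$ minimizes $\rho$ on $S(y)$. Hence $x_0\notin S(y)$, and so $y\notin W$. By (9), $\rho(y)\ge1+\rho(x)$.

If $\rho(y)>0$, then $y$ minimizes $\rho$ on $T(x)$. Hence $y_0\notin T(x)$, and so $x\notin W$. By (9), $\rho(x)\ge1+\rho(y)$.

Each case implies the other, and the two inequalities are incompatible. Thus $\rho(x)=\rho(y)=0$. By (9), $(x,y)\in U_i\times V_j$ for some position $(i,j)$, which is unstarred because $(x,y)\in Q$.

For all unstarred positions $(i,j')$ and $(i',j)$ we have $y_{j'}\in T(x)$ and $x_{i'}\in S(y)$. Consequently,
$$a_{ij'}\le u(x,y_{j'})\le u(x,y)\le u(x_{i'},y)\le a_{i'j}.$$
This contradicts (b). ∎

**Theorem 3.3.** *Let $D,K$ be nonempty compact convex sets, and let $S,T$ be defined by a continuous convex function $\gamma$ satisfying* (1). *Fix one of the mixed systems* (B), (C). *The following statements are equivalent.*

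1) *The constraint has the union property.*

2) *For all $Y$ and $C$, and every $F$ which is regular for this system and makes it hereditarily solvable, the system has a solution for the constraints $S,T$.*

3) *Every hereditary function $u:D\times K\to\mathbb R$ has a saddle point with respect to $S,T$.*

*Proof.* Statement 3) is a special case of 2), and 3) implies 1) by Proposition 3.2.

Assume 1), and let $F$ be as in 2). Take the family $\mathcal F$ of Proposition 2.6, and let $u_1,\dots,u_r\in\mathcal F$. By (2), a solution under constant constraints is a saddle point of every $u_i$. Hence $u=u_1+\dots+u_r$ is hereditary. Proposition 3.1 gives $(\bar x,\bar y)\in\Sigma(u)$.

Solvability on $S(\bar y)\times\{\bar y\}$ gives a point $x^*$ which minimizes all the functions $u_i(\cdot,\bar y)$ on $S(\bar y)$. Since $\bar x$ minimizes their sum, it minimizes each of them. In the same way, solvability on $\{\bar x\}\times T(\bar x)$ shows that $\bar y$ maximizes each $u_i(\bar x,\cdot)$ on $T(\bar x)$. Thus $(\bar x,\bar y)\in\bigcap_i\Sigma(u_i)$.

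The compact sets $\Sigma(u)$, $u\in\mathcal F$, therefore have a common point. By Proposition 2.6, this point satisfies (2). ∎

**Corollary 3.4.** *In the setting of Theorem* 3.3, *suppose that $T(x^\circ)=K$ and $S(y^\circ)=D$ for some $x^\circ,y^\circ$. Then statements* 1)–3) *hold if and only if $S$ and $T$ are upper $\{0\}$-quasiconvex.*

*Proof.* The mapping $T$ fails to be upper $\{0\}$-quasiconvex exactly when there are $z\in[x_1,x_2]$ and $y_i\in T(x_i)\setminus T(z)$, $i=1,2$. These conditions say that $x_i\in S(y_i)$ and $z\notin S(y_1)\cup S(y_2)$. So $T$ is upper $\{0\}$-quasiconvex if and only if every union of two values of $S$ is convex. All values of $S$ contain $x^\circ$, so this is the part of the union property that concerns $S$. Interchanging $S$ and $T$ completes the proof. ∎

**Corollary 3.5.** *In the setting of Theorem* 3.3, *statements* 1)–3) *hold in each of the following cases:*

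(i) *$D$ and $K$ are segments;*

(ii) *$\gamma(x,y)=h_1(x)+h_2(y)$;*

(iii) *$\gamma(x,y)=\eta(\ell_1(x),\ell_2(y))$, where $\ell_1,\ell_2$ are continuous real affine functions and $\eta$ is convex on $\mathbb R^2$.*

*They fail for $D=K=[0,1]^2$ with the two constraints $x_1+y_1\le\frac32$ and $x_2+y_2\le\frac32$.*

*Proof.* In case (i), the values of $S$ and $T$ are intervals. In case (ii), the values of each mapping are nested. In case (iii), they are preimages of intervals under one affine function. So the union property holds in each case.

In the last example, take $\gamma=\max_i(x_i+y_i)-\frac32$, which satisfies (1). The sets $T(1,0)=[0,\frac12]\times[0,1]$ and $T(0,1)=[0,1]\times[0,\frac12]$ meet and have a nonconvex union. ∎

For instance, let $a:D\to\mathbb R$ and $b:K\to\mathbb R$ be arbitrary continuous functions. Let $\Phi:\mathbb R^2\to\mathbb R$ be continuous, quasiconvex in the first variable and quasiconcave in the second. Since $a(D')$ and $b(K')$ are compact intervals, Sion's theorem [16] shows that $\Phi(a(x),b(y))$ is hereditary. It therefore has a saddle point under every constraint in (i)–(iii), although its sets of best replies may be disconnected.

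The next example shows that the restriction to the mixed systems is essential.

**Example 3.6.** Let $D=K=[0,5]$ and $\gamma(x,y)=x+y-7$. This constraint satisfies (1) and has the union property. Put
$$(t_1,t_2,t_3)=(1,2,4),\qquad \theta_i(t)=\max\{0,1-4|t-t_i|\},\qquad I_i=\{\theta_i>0\}.$$
Choose continuous $\sigma,\tau:[0,5]\to[0,1]$ such that $\sigma=1$ on $I_1$ and $\sigma=0$ on $I_2\cup I_3$, while $\tau=1$ on $I_2$ and $\tau=0$ on $I_1\cup I_3$. Define
$$a_0=\theta_1+2\theta_3,\qquad a_1=2\theta_2+\theta_3,\qquad b_0=\theta_2+2\theta_3,\qquad b_1=2\theta_1+\theta_3,$$
$$a(x,y)=(1-\tau(y))a_0(x)+\tau(y)a_1(x),$$
$$b(x,y)=(1-\sigma(x))b_0(y)+\sigma(x)b_1(y).$$
Take $Y=\mathbb R$ and $C=\mathbb R_+$. System (A) for $F=[-a,b]$ and System (D) for $F=[b-2,2-a]$ both say that $\bar x$ maximizes $a(\cdot,\bar y)$ and $\bar y$ maximizes $b(\bar x,\cdot)$. Both mappings are continuous with compact values.

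*These systems are hereditarily solvable.* Let $x^k$ maximize $a_k$ on $D'$ and let $y^k$ maximize $b_k$ on $K'$, for $k=0,1$. If one of the four maxima is zero, then one player has a choice that is optimal against every choice of the other, and a solution exists.

Otherwise $\sigma(x^1)=\tau(y^1)=0$ and $\sigma(x^0),\tau(y^0)\in\{0,1\}$. If $\sigma(x^0)=1$, then $(x^0,y^1)$ is a solution. If $\tau(y^0)=1$, then $(x^1,y^0)$ is a solution. In the remaining case $(x^0,y^0)$ is a solution.

*They have no solution for the shared constraint.* The points $1$ and $2$ are always feasible, so at a solution $b$ is positive and $\bar y\in I_1\cup I_2\cup I_3$. The unique constrained best replies give
$$\bar y\in I_1\Rightarrow\bar x=4\Rightarrow\bar y=2,$$
$$\bar y\in I_2\Rightarrow\bar x=2\Rightarrow\bar y=4,$$
$$\bar y\in I_3\Rightarrow\bar x=1\Rightarrow\bar y=1.$$
Each line is contradictory.

*Remark.* The assumption that the constraint is shared cannot be dropped either, even on intervals. Let $D=K=[-1,1]$ and $u(x,y)=-x^2$, which is hereditary. Put $T(x)=\{x\}$, and let $S(y)$ be the image of $[-1-4y,1-4y]$ under the nearest point projection onto $D$. Both mappings are continuous with nonempty compact convex values. A feasible pair satisfies $x=y$ and $|x|\le\frac15$. Then $S(y)$ contains $1$ or $-1$, so the pair is not a saddle point.
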